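\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\SO}{\texttt{SAROS}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Sequential Learning\\ over Blocks of Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the non-convex convergence theorem of Burashnikova et al.\ for the recommender algorithm $\SO_b$. The descent bound for one update is a convex combination of two terms, and each of the two hypotheses on the block gradients controls one of them. Summing over the updates gives the $O(1/\sqrt N)$ rate for $N$ users, under weaker hypotheses and with a better constant. The original theorem also asserts a bound at the first iterate of each user, which its proof does not address. We show that this assertion is false for the stated step sizes $\eta_u\le 1/(\beta B)$, where $\beta$ is the smoothness constant and $B$ the maximal number of blocks per user. We prove it for $\eta_u\le 1/(9\beta B^2)$, and on the whole stated range with an extra factor $4B$.
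\end{abstract}

\section{Introduction}

A recommender system trained on clicks sees each session as a sequence of blocks, each made of ignored items followed by clicked ones. The algorithm $\SO_b$ takes one gradient step per block on a pairwise ranking loss. Consecutive blocks come from the same user, so their gradients are in general biased. The main theorem of \citet[Theorem~1]{B20} states that the algorithm nevertheless converges at the rate of stochastic gradient descent (SGD), provided that the bias is small in the direction of the true gradient. It consists of two inequalities: one over the iterates at which a new user arrives, and one over all iterates.

Our results are as follows.
\begin{itemize}
\item We prove the bound over all iterates from one identity and one telescoping sum (Theorem~\ref{thm:main}). This covers everything that the original proof establishes. It needs only a one-sided hypothesis on the bias, allows a wider range of the bias parameter $a$, and improves the constant by a factor $2/(1-4a^2)$.
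\item The bound over the first iterates cannot be proved as printed, because it is false (Proposition~\ref{prop:false}). We deduce a corrected version from Theorem~\ref{thm:main} by the triangle inequality (Theorem~\ref{thm:start}).
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs. Section~\ref{sec:frame} fixes the setting, and Section~\ref{sec:conv} contains the two theorems with their proofs. Section~\ref{sec:counter} shows that the original statement needs correcting; the proofs of the theorems do not depend on it. Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

\SO{} was introduced by \citet{B19}, who analyzed it under different hypotheses. The theorem considered here is from \citet{B20}. It reappears with the same proof in \citet{B22}, where the users are explicitly taken to be i.i.d. That proof follows the analysis of unbiased SGD by \citet{GL13}. It writes the block gradient as the true gradient plus an error, expands the descent inequality, estimates the cross term in absolute value, and then collects and bounds the resulting coefficients.

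Hypotheses on the inner product between a stochastic direction and the gradient go back at least to \citet{PT73}. Among the general analyses of biased SGD, \citet{BCN18} also require the norm of the mean direction to be at most a multiple of that of the gradient. \citet{AS20} bound the norm of the bias, and obtain an error floor when the bias does not vanish with the gradient. \citet[Theorem~3]{D23} bound the inner product and the second moment separately. Their setting is the closest to the present one, but with the constants available here it requires $\beta\eta\le(1-a^2)/(1+2a^2)$ instead of $\beta\eta\le1$.

The scheme of descent and telescoping used below is that of \citet{GL13}, and our inequality~\eqref{eq:key} is a regrouping of their (2.8). Using the polarization identity in a descent inequality is also standard \citep{AS20,PAGE}; it usually serves to eliminate the whole inner product. The simplification here comes from applying it only to the fraction $\beta\eta$ of the inner product. The two hypotheses can then be substituted as they stand, once each, and no cross term has to be estimated. Theorem~\ref{thm:start} uses a drift estimate of the kind familiar from federated learning \citep{LL23}.

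\section{Framework and Problem Setting}\label{sec:frame}

Users are numbered $u=1,\dots,N$ in order of arrival. User $u$ produces $n_u$ blocks $\mathcal B_u^t$, $0\le t<n_u$. The number $n_u$ may be random, and $1\le b\le n_u\le B$ almost surely. We write $\bar n_u=\E n_u$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Learning Objective}

Let $\ell_{u,i,i'}(\omega)$ be the loss of the weights $\omega$ for a user $u$, a clicked item $i$ and an ignored item $i'$. Its average over the pairs $(i,i')$ of one block is $\hat\calL_{\mathcal B_u^t}$. Its average over all the pairs of a user, and then over users, is the objective $\calL$.

The losses are $\beta$-smooth, that is, their gradients are $\beta$-Lipschitz. The same then holds for $\calL$, and integrating $\nabla\calL$ along a segment gives
\begin{equation}\label{eq:descent}
\calL(\omega+h)\le\calL(\omega)+\ip{\nabla\calL(\omega)}{h}+\frac\beta2\|h\|^2 .
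\end{equation}
We suppose that $\calL$ is bounded below. No convexity is assumed.

\subsection{Algorithm \SO}

Write $g_u^t=\nabla\calL(\omega_u^t)$ for the true gradient and $v_u^t=\nabla\hat\calL_{\mathcal B_u^t}(\omega_u^t)$ for the block gradient. Given step sizes $\eta_u>0$, the algorithm $\SO_b$ computes
\[
\omega_u^{t+1}=\omega_u^t-\eta_uv_u^t\quad(0\le t<n_u),\qquad\omega_{u+1}^0=\omega_u^{n_u}.
\]
We regard $\omega_1^0$ as fixed, conditioning on it if it is random, and put $\Delta=\calL(\omega_1^0)-\inf\calL$.

\subsection{Convergence analysis}\label{sec:conv}

Let $\E_u^t$ denote expectation given that step $(u,t)$ takes place, that is, given $t<n_u$. If the block counts are deterministic, this is the ordinary expectation.

\begin{assumption}\label{ass}
There are $\sigma\ge0$ and $a\in[0,1/\sqrt2\,]$ such that, at every step $(u,t)$,
\begin{enumerate}
\item $\E_u^t\|v_u^t-g_u^t\|^2\le\sigma^2$,
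\item $\E_u^t\ip{g_u^t}{v_u^t}\ge(1-a^2)\,\E_u^t\|g_u^t\|^2$.
\end{enumerate}
\end{assumption}

\citet{B20} assume the first condition together with $|\E\ip{g_u^t}{g_u^t-v_u^t}|\le a^2\|g_u^t\|^2$, where $a<1/2$ and the expectation is over the current block. Dropping the absolute value and averaging over the past gives the second condition, so Assumption~\ref{ass} is weaker than theirs. By the first condition, smoothness and induction on the steps, all iterates and gradients are square integrable.

Set $z_u=1-a^2-\beta\eta_u(1/2-a^2)$. For $0<a<1/2$, the original theorem asserts that
\begin{align}
\min_u\E\|g_u^0\|^2&\le\frac{2\Delta+\beta\sigma^2\sum_un_u\eta_u^2}{\sum_un_u\eta_uz_u}
&&\text{if }\eta_u\le\frac1{\beta B},\tag{I}\label{eq:I}\\
\E\min_{u,t}\|g_u^t\|^2&\le\frac2{1-4a^2}\cdot\frac{2\Delta/c+\beta c\sigma^2B}{b\sqrt N}
&&\text{if }\eta_u=\frac c{\sqrt N}\le\frac1\beta.\tag{II}\label{eq:II}
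\end{align}
Three points of this transcription need comment. In place of $\Delta$, the printed \eqref{eq:I} has $\calL(\omega_1^0)-\calL(\omega_u^0)$ with an unbound index $u$; we follow the original proof, which has $\Delta$. The counts $n_u$ appear on the right of \eqref{eq:I}, so they are regarded there as fixed. Finally, the printed \eqref{eq:II} omits the expectation, which the original proof takes and which is necessary (Section~\ref{sec:counter}).

The next theorem implies \eqref{eq:II}, since the expectation of a minimum is at most the minimum of the expectations.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, if $\eta_u\le1/\beta$ for all $u$, then
\begin{equation}\label{eq:sum}
\E\sum_{u=1}^N\sum_{t<n_u}\eta_uz_u\|g_u^t\|^2\le M:=\Delta+\frac{\beta\sigma^2}2\sum_{u=1}^N\bar n_u\eta_u^2 .
\end{equation}
In particular, if $\eta_u=c/\sqrt N\le1/\beta$ for all $u$, then
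\begin{equation}\label{eq:rate}
\min_{u\le N,\;t<b}\E\|g_u^t\|^2\le\frac{2\Delta/c+\beta c\sigma^2B}{b\sqrt N}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a step, drop its indices, and let $\theta=\beta\eta\in(0,1]$. By \eqref{eq:descent},
\begin{equation}\label{eq:key}
\frac{\calL(\omega)-\calL(\omega-\eta v)}\eta\ge\ip gv-\frac\theta2\|v\|^2
=(1-\theta)\ip gv+\theta\,\frac{\|g\|^2-\|v-g\|^2}2 .
\end{equation}
By Assumption~\ref{ass}, the right side has $\E_u^t$-expectation at least $z\,\E_u^t\|g\|^2-\theta\sigma^2/2$, because $z=(1-\theta)(1-a^2)+\theta/2$. Multiply by $\eta_u\mathbb P(t<n_u)$ and sum over the steps. The left sides telescope to at most $\Delta$, and $\sum_t\mathbb P(t<n_u)=\bar n_u$, which gives \eqref{eq:sum}.

For \eqref{eq:rate}, keep the $Nb$ terms with $t<b$, and use $\bar n_u\le B$ and $z\ge1/2$. The latter holds because $z$ is a convex combination of $1-a^2$ and $1/2$.
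\end{proof}

The bound $z\ge1/2$ is also noted by \citet{B20} in the proof of their second theorem. That theorem concerns a momentum variant and is not considered here.

We now turn to \eqref{eq:I}. A bound on the minimum over all iterates does not by itself bound the minimum over the first iterates, and the original proof does not pass from one to the other. To do so, one has to control how far the gradient moves within a session.

\begin{theorem}\label{thm:start}
Let Assumption~\ref{ass} hold, and let $\gamma=\beta\max_u\eta_u\le1$. Suppose that $n_u$ is independent of $\omega_u^0$, as is the case for fixed counts or independent sessions. Then
\[
\min_u\E\|g_u^0\|^2\le\frac{C^2M}{\sum_u\bar n_u\eta_uz_u},\qquad C=1+B\sqrt\gamma+\frac{B\gamma}{\sqrt2}.
\]
In particular, the inequality in \eqref{eq:I} holds if all $\eta_u\le1/(9\beta B^2)$. If all $\eta_u\le1/(\beta B)$, it holds with its right side multiplied by $4B$.
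\end{theorem}

\begin{proof}
For a family $X=(X_u^t)$ of random vectors, consider the weighted $L^2$ norm
\[
\|X\|_*^2=\E\sum_u\sum_{t<n_u}\eta_uz_u\|X_u^t\|^2 .
\]
Let $\theta_u=\beta\eta_u$. Theorem~\ref{thm:main} says that $\|g\|_*^2\le M$. The first condition of Assumption~\ref{ass} and $z_u\le1$ give
\[
\|\theta(v-g)\|_*^2\le\gamma\beta\sigma^2\sum_u\bar n_u\eta_u^2\le2\gamma M .
\]
By smoothness and the Cauchy--Schwarz inequality, $\|g_u^t-g_u^0\|^2\le t\sum_{k<n_u}\|\theta_uv_u^k\|^2$. Since $\sum_{t<n_u}t\le B^2/2$, the family $g^0$ whose $(u,t)$ entry is $g_u^0$ satisfies
\[
\|g^0\|_*\le\|g\|_*+\frac B{\sqrt2}\|\theta v\|_*
\le\sqrt M+\frac B{\sqrt2}\bigl(\gamma+\sqrt{2\gamma}\bigr)\sqrt M=C\sqrt M .
\]
By independence, $\|g^0\|_*^2=\sum_u\bar n_u\eta_uz_u\E\|g_u^0\|^2$, and the bound follows.

The numerator in \eqref{eq:I} is $2M$. If $\gamma\le1/(9B^2)$, then $C\le4/3+\sqrt2/18<\sqrt2$. If $\gamma\le1/B$, then $C^2\le(2+1/\sqrt2)^2B<8B$.
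\end{proof}

For the policy $\eta_u=c/\sqrt N$, inequality \eqref{eq:I} therefore holds unchanged once $N\ge81\beta^2c^2B^4$.

\section{Counterexamples}\label{sec:counter}

In both examples below, each user has a type $j$, drawn uniformly and independently, and $\ell_{u,i,i'}=\ell_j$ depends only on that type. Thus $\calL$ is the mean of the $\ell_j$, and the distribution of the items plays no role.

\paragraph{The expectation in \eqref{eq:II} is needed.}
Take $b=B=1$, $\ell_\pm(\omega)=\omega^2/2\pm\omega$ on $\R$, and $\omega_1^0=1$. The block gradients are unbiased, and $\beta=\sigma=1$. With probability $2^{-N}$ every user has loss $\ell_-$. The iterate then never moves, so $\min_{u,t}\|g_u^t\|^2=1$, whereas the right side of \eqref{eq:II} tends to $0$ as $N\to\infty$.

\paragraph{Inequality \eqref{eq:I} fails for $\eta_u=1/(\beta B)$.}
The hypotheses allow a large bias along the level sets of $\calL$. Such a bias can carry the iterate to a region of small gradient just after a session starts, and back to a region of large gradient just before it ends. The loss then decreases little, although the gradient is large whenever a user arrives.

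\begin{proposition}\label{prop:false}
For every $a\in(0,1/2)$ and all sufficiently large $B$, there is an instance with $N=2$ i.i.d.\ users, $n_u=B$, $\beta$-smooth losses and $\eta_u=1/(\beta B)$ for which \eqref{eq:I} fails, although at every step of every run
\begin{equation}\label{eq:pathwise}
\|v_u^t-g_u^t\|\le\sigma\qquad\text{and}\qquad|\ip{g_u^t}{v_u^t-g_u^t}|\le a^2\|g_u^t\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{A path in the plane.} Let $H=\operatorname{diag}(1,1/9)$, and let $J$ be the rotation by $\pi/2$. Let $\varphi$ be a smooth function with compact support in $(0,1)$ and integral $3\pi/2$. For $0<\kappa<1/2$, put $s(\tau)=\kappa^{-1}[\varphi(\tau/\kappa)+\varphi((1-\tau)/\kappa)]$, and define $x,\delta:\R\to\R^2$ by
\[
x'=-Hx-\delta,\qquad\delta=sJHx,\qquad x(0)=(1,0).
\]
Then $\delta$ is smooth, has compact support in $(0,1)$, and is orthogonal to $Hx$. The equation is linear, so $x$ never vanishes.

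Rescaling time by $\kappa$ shows that the flow maps over $[0,\kappa]$ and $[1-\kappa,1]$ both tend to $R=\exp(-\frac{3\pi}2JH)$ as $\kappa\to0$. Since $(3JH)^2=-I$, we have $R=-3JH$. Hence
\[
x(1)\longrightarrow Re^{-H}R\,x(0)=(-e^{-1/9},0).
\]
As $e^{-2/9}>7/9>3/4$, we can fix $\kappa$ so that $\|Hx(1)\|^2>3/4$.

\smallskip
\emph{Three types of user.} Let $q_1,q_2,q_3\in\R^2$ be unit vectors with sum zero. The compact set $K_j=\{\tau q_j:\tau\in\operatorname{supp}\delta\}$ is disjoint from the segments $[0,q_i]$ with $i\ne j$. It is also disjoint from every segment $[q_i,q_i+q_k]$, since each point of such a segment has norm at least $1$ or lies strictly between two adjacent rays $\R_+q_i$ and $\R_+q_k$. Choose a smooth, compactly supported $\rho_j$ that equals $1$ on $K_j$ and vanishes on all these segments. With indices modulo $3$, put
\[
f_j(\zeta)=\rho_j(\zeta)\,\delta(\ip{q_j}\zeta),\qquad d_j=f_j-f_{j+1}.
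\]
Then $d_1+d_2+d_3=0$, and for all $j,k$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:clock}
d_j(\tau q_j)=\delta(\tau),\qquad d_k(q_j+\tau q_k)=0=\delta(1+\tau).
\end{equation}

\emph{The losses.} Let $S=B^{1/3}$. For $\omega=(w,y)\in\R^2\times\R^2$, define
\[
\ell_j(\omega)=\tfrac12\ip w{Hw}-S\ip{q_j}y+S\ip{d_j(y/S)}{\sin(w/S)},
\]
where the sine acts coordinatewise. Then $\calL(\omega)=\frac12\ip w{Hw}$. Start from $w=(1,0)$ and $y=0$, so that $\Delta=1/2$.

The last term of $\ell_j$ has the form $Sh_j(\omega/S)$, where $h_j$ does not depend on $B$ and has bounded first and second derivatives. So, for a constant $A$ independent of $B$, the losses are $\beta$-smooth with $\beta=1+A/S$, and the first part of \eqref{eq:pathwise} holds with $\sigma=S+A$. Set $\eta_u=\eta=1/(\beta B)$.

\smallskip
\emph{The limit $B\to\infty$.} Each of the $2B$ steps increases $\|w\|$ by at most $\eta\max_j\sup\|d_j\|$, so $w$ is bounded uniformly in $B$. In terms of $\zeta=y/S$, a step for a user of type $j$ therefore reads
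\[
w\leftarrow w-\tfrac1B\bigl(Hw+d_j(\zeta)+O(1/S)\bigr),\qquad
\zeta\leftarrow\zeta+\tfrac1B\bigl(q_j+O(1/S)\bigr).
\]
This is Euler's scheme, with a vanishing perturbation, for the Lipschitz system $w'=-Hw-d_j(\zeta)$, $\zeta'=q_j$. Each session lasts one unit of time. By \eqref{eq:clock}, whatever the two types are, the term $d_j(\zeta)$ equals $\delta(\tau)$ along the exact solution, so the $w$-component of that solution is $x(\tau)$ on $[0,2]$.

By the discrete Gr\"onwall inequality, the iterates converge uniformly to this solution. Thus, at $\tau=u-1+t/B$, the $w$-components of $g_u^t$ and $v_u^t-g_u^t$ are $Hx(\tau)+o(1)$ and $\delta(\tau)+o(1)$. The $y$-component of $g_u^t$ is exactly zero. Hence $\ip{g_u^t}{v_u^t-g_u^t}\to0$ uniformly, while $\|g_u^t\|$ stays bounded away from zero. This gives the second part of \eqref{eq:pathwise} for large $B$.

Finally, the left side of \eqref{eq:I} tends to $\min\{1,\|Hx(1)\|^2\}>3/4$. Since $B\eta\to1$ and $B\sigma^2\eta^2\to0$, its right side is
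\[
\frac{1+2B\beta\sigma^2\eta^2}{2B\eta z_1}\longrightarrow\frac1{2(1-a^2)}<\frac23 .\qedhere
\]
\end{proof}

Because $\calL(\omega_1^0)-\calL(\omega_u^0)\le\Delta$ for every $u$, the example also refutes the printed form of \eqref{eq:I}, whichever value its unbound index is given.

\section{Conclusion}\label{sec:conclusion}

The $O(1/\sqrt N)$ rate of $\SO_b$ follows from writing the descent bound as the convex combination \eqref{eq:key} and summing it. This proves the original bound over all iterates with weaker hypotheses and a better constant. The original bound over the first iterates is false for $\eta_u=1/(\beta B)$, and true for $\eta_u\le1/(9\beta B^2)$. We have not determined the largest step size for which it holds, nor whether it holds on the original range for the logistic ranking loss used in practice.

\end{document}
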